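# THE PRICE OF DESCENT: LOWER BOUNDS FOR GRADIENT DESCENT WITH SAFEGUARDED LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive learning-rate rules usually come with a safeguard, which rejects a step that increases the objective or takes it above its initial value. We show that such safeguards have a polynomial cost, however the non-negative learning rates are chosen. For every large integer $\kappa$, we give one explicit smooth, strongly convex and separable function with condition number $\kappa$, in dimension $5\kappa+1$. On this function, halving the optimality gap takes $\Omega(\kappa^{3/4})$ gradient steps if the objective never increases, $\Omega(\kappa^{2/3})$ if the gap stays within a constant factor of its initial value, and $\Omega(\kappa^{5/6})$ if the gradient norm does. The three exponents are exact for this function when the constant factor is at least two. Without a safeguard, random learning rates need only $\sqrt\kappa$ steps on every separable function with this condition number, up to logarithms in $\kappa$ and the dimension. For smooth convex functions in unrestricted dimension, it follows that no monotone line search has a worst-case rate better than $T^{-4/3}$. This is strictly slower than the expected rate $T^{-27/20}$ recently obtained with non-monotone random schedules.

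## 1 INTRODUCTION

Consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is convex and smooth and has a minimizer $x^\star$. We write $\Delta(x)=f(x)-f(x^\star)$ for the optimality gap. We study Gradient Descent (GD), recalled in Algorithm 1, with no restriction on how the learning rates are computed.

**Algorithm 1** Gradient Descent

1. Start from $x_0\in\mathbb R^d$
2. **for** $t=0$ to $T-1$ **do**
3. &emsp; Choose $\gamma_t\ge 0$ by any means
4. &emsp; Set $x_{t+1}\leftarrow x_t-\gamma_t\nabla f(x_t)$

Many instances of Algorithm 1 test a learning rate before committing to it. Classical line searches (Armijo, 1966; Wolfe, 1969) require $f$ to decrease. Non-monotone line searches (Grippo et al., 1986; Zhang & Hager, 2004) compare the new value with past values, and so keep $f(x_t)\le f(x_0)$. The same condition is enforced, on a reference sample, by the safe operator of Alice (Anonymous, 2027). This method draws $\gamma_t$ from a grid with a bandit algorithm, and its analysis uses the operator to keep the bandit losses bounded.

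A second family of methods takes long steps that may increase $f$. Chebyshev learning rates accelerate GD on quadratics (Young, 1953; Agarwal et al., 2021). On all smooth convex functions, the silver schedule improves the classical rate $T^{-1}$ to about $T^{-1.2716}$ (Altschuler & Parrilo, 2025). Adaptive or random learning rates do better (Divilkovskiy, 2026; Grimmer et al., 2026), and reach $T^{-27/20}$ (Sengupta, 2026).

It is natural to want the speed of the second family together with the protection of the first. The lower bounds we know in the literature do not exclude this. They concern schedules fixed in advance (Ma & Chen, 2026; Tsai et al., 2026; Ye & Liu, 2026; Jeong & Hong, 2026) or particular rules, such as exact line search (de Klerk et al., 2017). For an arbitrary line search, they leave only the bound $\Omega(T^{-2})$ that holds for all first-order methods (Nemirovski & Yudin, 1983).

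In this paper, we prove lower bounds that depend on the safeguard alone (Theorem 2). They hold for every sequence of learning rates that respects it, even one computed with full knowledge of $f$. A monotone GD cannot beat $T^{-4/3}$ on smooth convex functions, and a GD that uses the safe operator cannot beat $T^{-3/2}$ (Corollary 1). Since $4/3<27/20$, *GD must sometimes increase the objective to attain its best worst-case rate*. We also show that our analysis is sharp for our hard function (Theorem 3), and that removing the safeguard restores nearly full acceleration on a whole class containing it (Theorem 4).

## 2 ANALYSIS OF GRADIENT DESCENT

This section defines the functions and the safeguards we consider. It then recalls the guarantees with which we compare our lower bounds.

### 2.1 Assumptions

**Assumption 1.** *The function $f$ is convex, has a minimizer, and is $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz.*

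When $f$ is also $\mu$-strongly convex, its condition number is $\kappa=L/\mu$. We call $f$ *separable* if it is a sum of functions of one coordinate each.

**Definition 1.** *Let $K\ge1$. The iterates $x_0,\dots,x_T$ of Algorithm 1 satisfy*

- *the descent safeguard $\mathsf D$ if $f(x_{t+1})\le f(x_t)$ for all $t<T$;*
- *the value safeguard $\mathsf V_K$ if $\Delta(x_t)\le K\Delta(x_0)$ for all $t\le T$;*
- *the gradient safeguard $\mathsf G_K$ if $\|\nabla f(x_t)\|\le K\|\nabla f(x_0)\|$ for all $t\le T$.*

Every monotone line search satisfies $\mathsf D$. The non-monotone line searches cited above satisfy $\mathsf V_1$. So do the safe variants of Alice when gradients and values are exact, whatever the grid and the bandit algorithm. We count only the steps taken, so evaluations at trial points are free.

### 2.2 Convergence bounds without a safeguard

**Theorem 1** (known). *There is a universal constant $C$ such that, under Assumption 1 and with $R=\|x_0-x^\star\|$, the following hold.*

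***(i)*** (Altschuler & Parrilo, 2025) *For $T=2^k-1$, the silver schedule gives $\Delta(x_T)\le CLR^2\,T^{-\log_2(1+\sqrt2)}$.*

***(ii)*** (Sengupta, 2026, Theorem 1.1) *For $T\ge15$, there is a distribution over $T$ non-negative learning rates, depending only on $T$ and $L$, such that $\mathbb E\,\Delta(x_T)\le CLR^2\,T^{-27/20}$.*

Part *(ii)* comes from a recent preprint. We use Theorem 1 only for comparison, and none of our proofs depends on it.

## 3 CAPPED LEARNING RATES ON QUADRATICS

On a quadratic, GD multiplies the component of curvature $\lambda$ by

$$P_t(\lambda)=\prod_{s<t}(1-\gamma_s\lambda).$$

For an integer $\kappa\ge9$, we use the following curvatures, which lie in $[1/\kappa,1]$:

$$\lambda_i=\frac{1+1/\kappa}{2}+\frac{1-1/\kappa}{2}\cos\frac{i\pi}{4\kappa},\qquad i=0,\dots,4\kappa. \tag{1}$$

**Lemma 1.** *Let $1\le\Gamma\le\kappa$, $t\le\kappa$ and $\gamma_0,\dots,\gamma_{t-1}\in[0,\Gamma]$. If $|P_t(\lambda_i)|\le4.5\,\kappa^3$ for all $i$, then*

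$$\sum_{s<t}\gamma_s\le6\,\Gamma\ln\kappa+5\,t\sqrt\Gamma .$$

Thus, if the learning rates are capped at $\Gamma$ and no component explodes, their long-run average is only $O(\sqrt\Gamma)$. It remains to build a function on which a safeguard acts as such a cap.

## 4 A HARD FUNCTION

### 4.1 Construction

Fix an integer $\kappa\ge100$, and define

$$\varphi(u)=\begin{cases}\frac12(u-\kappa+1)^2&\text{if }u\le\kappa,\\[2pt] \frac{u^2-\kappa^2}{2\kappa}+\frac12&\text{if }u\ge\kappa.\end{cases}$$

This function has a long slope of curvature $1/\kappa$, which ends in a wall of curvature $1$. Its minimizer is $\kappa-1$. For $x=(u,y)\in\mathbb R^{\kappa}\times\mathbb R^{4\kappa+1}$, we set

$$f_\kappa(x)=\sum_{j=1}^{\kappa}\varphi(u_j)+\frac12\sum_{i=0}^{4\kappa}\lambda_iy_i^2. \tag{2}$$

The initial point $x_0$ has coordinates $u_j=\kappa+j$ and $y_i=(4\kappa+1)^{-1/2}$.

Intuitively, the coordinates $u_j$ slide down their slopes together and reach their walls one after another. The learning rates must add up to order $\kappa$ before the gap is halved, but a long step drives some coordinates deep into their walls. The coordinates $y_i$ carry almost none of the initial gap. Their role is to make Lemma 1 applicable.

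To follow the coordinates $u_j$, let $q_t=\prod_{s<t}(1-\gamma_s/\kappa)$. We say that $u_j$ is *free* at time $t$ if $q_t(\kappa+j)\ge\kappa$.

**Lemma 2.** ***(i)*** *The function $f_\kappa$ is separable, $1$-smooth and $1/\kappa$-strongly convex, with minimum $0$. Moreover,*

$$\tfrac23\kappa^2\le f_\kappa(x_0)\le0.7\kappa^2,\qquad2\kappa\le\|\nabla f_\kappa(x_0)\|^2\le3\kappa,\qquad\|x_0-x^\star\|^2\le\tfrac12\kappa^3 .$$

***(ii)*** *Suppose that $\gamma_s\in[0,\kappa]$ for $s<t$ and that $q_t\ge0.7$. Then at least $\kappa/2$ coordinates are free at time $t$, and each of them equals $q_s(\kappa+j)$ at every time $s\le t$. For $k\le\kappa/2$, the $k$ smallest free coordinates lie in $[\kappa,\kappa+k]$ at time $t$.*

### 4.2 Safeguards act as caps

We associate a cap with each safeguard:

$$\Gamma_{\mathsf D}=12\sqrt\kappa,\qquad\Gamma_{\mathsf V_K}=4(K\kappa^2)^{1/3},\qquad\Gamma_{\mathsf G_K}=4(K^2\kappa)^{1/3}. \tag{3}$$

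**Assumption 2.** *The integer $\kappa\ge100$ and the number $K$ satisfy $1\le K\le\kappa/(480\ln\kappa)^3$.*

For fixed $K$, Assumption 2 holds once $\kappa$ is large enough. For the safeguard $\mathsf D$, take $K=1$. We have not optimized the constants, and the assumption forces $\kappa>10^{12}$.

**Lemma 3.** *Suppose that Assumption 2 holds, and let $\mathsf S\in\{\mathsf D,\mathsf V_K,\mathsf G_K\}$. Let $x_0,\dots,x_{t+1}$ satisfy $\mathsf S$ on $f_\kappa$. If $\gamma_s\le\Gamma_{\mathsf S}$ for all $s<t$ and $q_t\ge0.7$, then $\gamma_t\le\Gamma_{\mathsf S}$.*

The case of $\mathsf D$ needs care. A method could build up a large value in some coordinates, then release it to pay for a long step elsewhere. The proof shows that a step longer than $\Gamma_{\mathsf D}$ releases too little for this to work.

## 5 LOWER BOUNDS FOR SAFEGUARDED GRADIENT DESCENT

Lemmas 1 and 3 support each other. The cap limits the progress of the coordinates $u_j$, so some wall always lies just ahead, and this maintains the cap. This gives our main result.

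**Theorem 2.** *Suppose that Assumption 2 holds, and let $\mathsf S\in\{\mathsf D,\mathsf V_K,\mathsf G_K\}$. Run Algorithm 1 on $f_\kappa$ from $x_0$, with any non-negative learning rates for which the iterates satisfy $\mathsf S$. If*

$$T\le\frac{\kappa}{100\sqrt{\Gamma_{\mathsf S}}},$$

*then every convex combination $z$ of $x_0,\dots,x_T$ satisfies*

$$\Delta(z)>\frac{\Delta(x_0)}2\qquad\text{and}\qquad\Delta(z)\ge\frac{\|x_0-x^\star\|^2}{2\kappa}.$$

Substituting Equation (3) gives the following numbers of steps.

| Safeguard | Steps needed to halve the gap |
|---|---|
| $\mathsf V_K$ | more than $\kappa^{2/3}K^{-1/6}/200$ |
| $\mathsf D$ | more than $\kappa^{3/4}/350$ |
| $\mathsf G_K$ | more than $\kappa^{5/6}K^{-1/3}/200$ |

The function is the same in the three cases and does not depend on the method. The bounds hold for each trajectory, so they also cover randomized rules.

The dependence on $K$ measures how high a fast method must climb. Fix $0<\beta<1/6$, let $\kappa$ be large, and take $K=\kappa^{1-6\beta}/200^6$. A run that halves the gap of $f_\kappa$ within $\kappa^{1/2+\beta}$ steps must first multiply it by more than $K$.

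Choosing $\kappa$ as a function of $T$ yields bounds for the convex class.

**Corollary 1.** *There is a universal constant $c>0$ with the following property. Let $L,R>0$ and $T\ge1$, and let $(\mathsf S,p)$ be one of*

$$(\mathsf D,\tfrac43),\qquad(\mathsf V_1,\tfrac32),\qquad(\mathsf G_1,\tfrac65).$$

*There are a function $f$ satisfying Assumption 1, in dimension $O(T^p)$, and a point $x_0$ with $\|x_0-x^\star\|=R$, such that every run of Algorithm 1 satisfying $\mathsf S$ has*

$$\min_{t\le T}\Delta(x_t)\ge\frac{cLR^2}{T^{p}}\qquad\text{and}\qquad\min_{t\le T}\|\nabla f(x_t)\|^2\ge\frac{cL\Delta(x_0)}{T^{p}}.$$

By Theorem 1 *(ii)*, every monotone rule is therefore polynomially slower in the worst case than a random schedule that never looks at $f$. By Theorem 1 *(i)*, every rule that keeps the gradient norm below its initial value is polynomially slower than the silver schedule. Finally, no choice of grid or bandit algorithm gives the safe variants of Alice the rate $T^{-2}$ of Nesterov (1983).

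## 6 UPPER BOUNDS

### 6.1 The exponents are exact for the hard function

**Theorem 3.** *Suppose that Assumption 2 holds. Let $\mathsf S=\mathsf D$, or let $\mathsf S\in\{\mathsf V_K,\mathsf G_K\}$ with $K\ge2$. There are $T\le16\kappa/\sqrt{\Gamma_{\mathsf S}}$ positive learning rates for which the iterates on $f_\kappa$ satisfy $\mathsf S$ and $\Delta(x_T)\le\Delta(x_0)/2$.*

Hence the least number of steps needed to halve the gap of $f_\kappa$ is $\Theta(\kappa^{2/3})$ under $\mathsf V_2$, $\Theta(\kappa^{3/4})$ under $\mathsf D$, and $\Theta(\kappa^{5/6})$ under $\mathsf G_2$. This statement concerns $f_\kappa$ only, and other functions may be harder.

### 6.2 Removing the safeguard

On the class of separable functions, which contains $f_\kappa$, we obtain a separation for all three safeguards without using Theorem 1.

**Theorem 4.** *Let $f:\mathbb R^d\to\mathbb R$ be separable, $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge e^4$. Set $\eta=1/\ln\kappa$ and $\gamma_t=\eta^4Z_t/(16L)$, where the $Z_t$ are independent and $\mathbb P(Z_t>z)=z^{-1/2-\eta}$ for $z\ge1$. For all $\varepsilon,\delta\in(0,1)$, if*

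$$T\ge100\sqrt\kappa\,(\ln\kappa)^4\ln\frac{2d}{\delta\varepsilon},$$

*then $\Delta(x_T)\le\varepsilon\Delta(x_0)$ with probability at least $1-\delta$.*

Theorem 4 is a finite-time variant of a result of Altschuler & Parrilo (2024); see Appendix A. In dimension polynomial in $\kappa$, blind random learning rates halve the gap in $\widetilde O(\sqrt\kappa)$ steps. On the same class, optimally chosen monotone learning rates need $\Omega(\kappa^{3/4})$ steps in the worst case.

## 7 CONCLUSION

We showed that the safeguards used in line searches and in bandit-based learning-rate selection limit the convergence rate of GD, independently of the selection rule. For monotone descent, the limit is slower than a rate that GD is known to attain without it.

Our results have three limits. The dimension of the hard function grows with $\kappa$. The strongly convex bounds concern halving the gap and contain no factor $\log(1/\varepsilon)$. Finally, we do not determine the best exponent of monotone GD on the whole convex class, but only show that it is at most $4/3$.

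## REFERENCES

N. Agarwal, S. Goel, and C. Zhang. Acceleration via Fractal Learning Rate Schedules. In *International Conference on Machine Learning*, 2021.

J. M. Altschuler and P. A. Parrilo. Acceleration by Random Stepsizes: Hedging, Equalization, and the Arcsine Stepsize Schedule. *arXiv:2412.05790*, 2024.

J. M. Altschuler and P. A. Parrilo. Acceleration by Stepsize Hedging: Silver Stepsize Schedule for Smooth Convex Optimization. *Mathematical Programming*, 2025.

Anonymous. Alice: Adaptive Stochastic Gradient Descent Based on Adversarial Multi-Armed Bandits. Under review at *ICLR*, 2027.

L. Armijo. Minimization of Functions Having Lipschitz Continuous First Partial Derivatives. *Pacific Journal of Mathematics*, 1966.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

E. de Klerk, F. Glineur, and A. B. Taylor. On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions. *Optimization Letters*, 2017.

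M. Divilkovskiy. Adaptive Gradient Descent Breaks the Silver Rate. *arXiv:2612.38130*, 2026.

Y. Drori and M. Teboulle. Performance of First-Order Methods for Smooth Convex Minimization: A Novel Approach. *Mathematical Programming*, 2014.

B. Grimmer, K. Shu, and A. L. Wang. On Randomization in Smooth Convex Optimization and Beating the Silver Exponent. *arXiv:2612.42935*, 2026.

L. Grippo, F. Lampariello, and S. Lucidi. A Nonmonotone Line Search Technique for Newton's Method. *SIAM Journal on Numerical Analysis*, 1986.

C. He and X. Jiang. Gradient Descent Achieves $\mathcal O(\varepsilon^{-7/4})$ Convergence. *arXiv:2611.31917*, 2026.

Y. Jeong and Y. Hong. Silver Rate Is Sharp for Gradient Descent. *arXiv:2611.30100*, 2026.

G. Kornowski and O. Shamir. Open Problem: Anytime Convergence Rate of Gradient Descent. In *Conference on Learning Theory*, 2024.

Y. Liu, Z. Zeng, and J. Zhang. Near Optimal Pure Stepsize Adaptation Acceleration for Gradient Descent on Nonconvex Optimization. *arXiv:2611.33931*, 2026.

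J. Ma and Y. Chen. A Lower Bound for Stepsize-Based Acceleration of Gradient Descent. *arXiv:2608.10418*, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

B. Sengupta. Canopy Gradient Descent Achieves a $T^{-27/20}$ Rate with Randomized Step Lengths. *arXiv:2612.48042*, 2026.

C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower Bounds for Anytime Acceleration of Gradient Descent. *arXiv:2607.02053*, 2026.

P. Wolfe. Convergence Conditions for Ascent Methods. *SIAM Review*, 1969.

Y. Ye and K. Liu. Silver Rate Is (Almost) Optimal for Gradient Descent. *arXiv:2609.09152*, 2026.

D. Young. On Richardson's Method for Solving Linear Systems with Positive Definite Matrices. *Journal of Mathematics and Physics*, 1953.

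H. Zhang and W. W. Hager. A Nonmonotone Line Search Technique and Its Application to Unconstrained Optimization. *SIAM Journal on Optimization*, 2004.

## A ADDITIONAL DISCUSSION

**Origin of the ingredients.** The function $\varphi$ is a one-sided, strongly convex version of the Huber function, a standard worst case for GD (Drori & Teboulle, 2014). Kornowski & Shamir (2024) and Ma & Chen (2026) penalize a long step by placing curvature where it lands, which requires knowing the schedule. We place a wall ahead of every possible step, so that one function serves for all sequences. Lower bounds through extremal polynomials go back to Nemirovski & Yudin (1983).

**Random learning rates.** Altschuler & Parrilo (2024) proved that arcsine-distributed inverse learning rates attain the fully accelerated asymptotic rate on separable functions. The coordinate-wise martingale argument behind Theorem 4 is theirs. We use a slightly lighter tail so that a fractional moment contracts at each step.

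**Lipschitz Hessians.** With a Lipschitz Hessian, learning rates alone accelerate GD even on non-convex functions (He & Jiang, 2026; Liu et al., 2026), and the method of Liu et al. is monotone in the convex case. Our bounds do not apply to that class, since the Hessian of $f_\kappa$ is discontinuous.

## B PROOFS FOR SECTIONS 3 AND 4

Let $C_m$ be the Chebyshev polynomial of the first kind, so that $C_m(\cos\theta)=\cos m\theta$ and $C_m(\cosh w)=\cosh mw$. We use two classical facts (Borwein & Erdélyi, 1995, Section 5.1).

- *Bernstein's inequality.* A real trigonometric polynomial $Q$ of degree at most $t$ satisfies $\sup|Q'|\le t\sup|Q|$.
- *Chebyshev's inequality.* A real polynomial $P$ of degree at most $t$ satisfies $|P(z)|\le C_t(|z|)\sup_{[-1,1]}|P|$ for real $|z|\ge1$.

### B.1 Proof of Lemma 1

Write $\mu=1/\kappa$ and $M=\sup_{[\mu,1]}|P_t|$. The function $Q(\theta)=P_t\big(\frac{1+\mu}2+\frac{1-\mu}2\cos\theta\big)$ is a trigonometric polynomial of degree at most $t\le\kappa$, and $\sup|Q|=M$. Each $\theta\in[0,\pi]$ is within $\pi/(8\kappa)$ of a point $i\pi/(4\kappa)$. Bernstein's inequality gives $M\le4.5\kappa^3+\frac\pi8M$, and so $M\le9\kappa^3\le\kappa^4$.

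We now evaluate $P_t$ at $-1/\Gamma$. An affine map from $[\mu,1]$ onto $[-1,1]$ sends this point to a number of modulus

$$1+\frac{2(\mu+1/\Gamma)}{1-\mu}\le1+\frac{4.5}{\Gamma}\le\cosh\frac{3}{\sqrt\Gamma},$$

where we used $\mu\le1/\Gamma$ and $\mu\le1/9$. Chebyshev's inequality gives $P_t(-1/\Gamma)\le\kappa^4e^{3t/\sqrt\Gamma}$.

On the other hand, $1+v\ge2^v$ for $v\in[0,1]$, so

$$P_t(-1/\Gamma)=\prod_{s<t}(1+\gamma_s/\Gamma)\ge2^{\sum_{s<t}\gamma_s/\Gamma}.$$

Taking logarithms gives $\sum_{s<t}\gamma_s\le(4\Gamma\ln\kappa+3t\sqrt\Gamma)/\ln2$, which implies the claim. ∎

### B.2 Proof of Lemma 2

*(i)* The derivative $\varphi'(u)$ equals $u-\kappa+1$ for $u\le\kappa$ and $u/\kappa$ for $u\ge\kappa$. It is continuous, with slopes $1$ and $1/\kappa$. Since $\lambda_i\in[1/\kappa,1]$, smoothness and strong convexity follow. The minimizer has $u_j=\kappa-1$ and $y=0$. Direct summation gives

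$$\sum_{j=1}^\kappa\varphi(\kappa+j)=\frac{2\kappa^2}3+\frac{5\kappa}4+\frac1{12},\qquad\sum_{j=1}^\kappa\varphi'(\kappa+j)^2=\frac{7\kappa}3+\frac32+\frac1{6\kappa},$$

and $\sum_{j=1}^\kappa(j+1)^2\le(\kappa+2)^3/3$. At $x_0$ we have $\|y\|=1$. The coordinates $y_i$ therefore add at most $1/2$ to the value, at most $1$ to the squared gradient norm, and $1$ to the squared distance. The bounds follow since $\kappa\ge100$.

*(ii)* The sequence $(q_s)_{s\le t}$ is non-increasing, so a coordinate that is free at time $t$ was free before. Since $\varphi'(u)=u/\kappa$ on $[\kappa,\infty)$, induction on $s$ shows that it equals $q_s(\kappa+j)$ at time $s$. Every $j\ge3\kappa/7$ gives a free coordinate, and there are at least $\kappa/2$ such indices.

Let $j$ be the smallest free index. Either $j=1$ or $q_t(\kappa+j-1)<\kappa$, and in both cases $q_t(\kappa+j)\le\kappa+1$. Consecutive free coordinates differ by $q_t\le1$, which proves the last claim. ∎

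### B.3 Proof of Lemma 3

Write $\Gamma=\Gamma_{\mathsf S}$. Under Assumption 2, each cap in Equation (3) lies between $4\kappa^{1/3}$ and $4\kappa(K/\kappa)^{1/3}$. Hence

$$64\le\Gamma\le\frac{\kappa}{120\ln\kappa}. \tag{4}$$

Suppose for contradiction that $\gamma:=\gamma_t>\Gamma$. Let $k=\lfloor\Gamma/4\rfloor$, so that $\Gamma/5\le k\le\kappa/2$. Let $J$ index the $k$ smallest free coordinates at time $t$, which lie in $[\kappa,\kappa+k]$ by Lemma 2. Each of them moves down by $\gamma u_j/\kappa\ge\gamma$, so its new value $u_j'$ satisfies

$$(\kappa-1)-u_j'\ge\gamma-k-1\ge\gamma/2 .$$

It follows that

$$\varphi(u_j')\ge\gamma^2/8\quad\text{and}\quad|\varphi'(u_j')|\ge\gamma/2\qquad\text{for all }j\in J. \tag{5}$$

**Case $\mathsf V_K$.** By Equation (5), $f_\kappa(x_{t+1})\ge k\gamma^2/8>\Gamma^3/40=1.6K\kappa^2$. This exceeds $Kf_\kappa(x_0)$, a contradiction.

**Case $\mathsf G_K$.** By Equation (5), $\|\nabla f_\kappa(x_{t+1})\|^2\ge k\gamma^2/4>\Gamma^3/20=3.2K^2\kappa$. This exceeds $K^2\|\nabla f_\kappa(x_0)\|^2$, a contradiction.

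**Case $\mathsf D$.** We split the coordinates into four groups and bound the change in the contribution of each group to $f_\kappa$.

*(a) The coordinates in $J$.* Before the step, each has $\varphi(u_j)\le k+\frac{k^2}{2\kappa}+\frac12\le2k\le\gamma/2$. By Equation (5) and $\gamma\ge36$, their total contribution increases by at least

$$k\Big(\frac{\gamma^2}8-\frac\gamma2\Big)\ge\frac{k\gamma^2}9\ge\frac{\Gamma^2\gamma}{45}=3.2\,\kappa\gamma .$$

*(b) The other coordinates with $u_j\ge\kappa$, free or not.* By convexity, each contribution decreases by at most $\gamma\varphi'(u_j)^2$. On $[\kappa,\infty)$ we have $\varphi'(u)^2\le1+2\varphi(u)/\kappa$. Since $f_\kappa(x_t)\le f_\kappa(x_0)\le\kappa^2$, the total decrease is at most $\gamma(\kappa+2\kappa)=3\kappa\gamma$.

*(c) The coordinates with $u_j<\kappa$.* The step multiplies $e=u_j-\kappa+1$ by $1-\gamma$. By strong convexity and $\gamma-1\ge\sqrt\kappa$,

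$$\varphi(u_j')\ge\frac{(\gamma-1)^2e^2}{2\kappa}\ge\frac{e^2}2=\varphi(u_j).$$

These contributions do not decrease.

*(d) The coordinates $y_i$.* If $\gamma\lambda_i\ge2$, then $|y_i|$ does not decrease. If $\gamma\lambda_i<2$, then $|1-\gamma_s\lambda_i|\le1$ for all $s<t$, because $\gamma_s<\gamma$. So $|y_i|$ is at most its initial value. These coordinates contribute at most $1/2$ at time $t$ and cannot release more.

Summing the four bounds gives $f_\kappa(x_{t+1})-f_\kappa(x_t)\ge0.2\,\kappa\gamma-\frac12>0$, a contradiction. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 2

Write $\Gamma=\Gamma_{\mathsf S}$. We first check that each safeguard implies $f_\kappa(x_t)\le2\kappa^4$ for all $t\le T$. For $\mathsf D$ and $\mathsf V_K$, this follows from Lemma 2 and $K\le\kappa$. For $\mathsf G_K$, strong convexity gives $f_\kappa(x_t)\le\frac\kappa2\|\nabla f_\kappa(x_t)\|^2\le1.5K^2\kappa^2$.

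The coordinate $y_i$ contributes $\lambda_iP_t(\lambda_i)^2/(2(4\kappa+1))$ to $f_\kappa(x_t)$, and $\lambda_i\ge1/\kappa$. Hence

$$P_t(\lambda_i)^2\le4\kappa^5(4\kappa+1)\le(4.5\,\kappa^3)^2\qquad\text{for all }i\text{ and all }t\le T. \tag{6}$$

We show by induction on $t\le T$ that $\gamma_s\le\Gamma$ for all $s<t$. There is nothing to prove for $t=0$. Suppose that the claim holds for $t$. Lemma 1, Equations (4) and (6), and the bound on $T$ give

$$\sum_{s<t}\gamma_s\le6\Gamma\ln\kappa+5T\sqrt\Gamma\le\frac\kappa{20}+\frac\kappa{20}.$$

Therefore $q_t\ge1-\sum_{s<t}\gamma_s/\kappa\ge0.9$. If $t<T$, Lemma 3 gives $\gamma_t\le\Gamma$, which completes the induction. In particular, $q_T\ge0.9$.

Let $z$ be a convex combination of the iterates, and let $z_j$ be its coordinate corresponding to $u_j$. If $0.9(\kappa+j)\ge\kappa$, then $u_j$ is free at time $T$. By Lemma 2, it is at least $0.9(\kappa+j)$ at all times, and so is $z_j$. Thus

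$$\varphi(z_j)\ge\frac{0.81(\kappa+j)^2-\kappa^2}{2\kappa}.$$

For the other indices the right-hand side is negative, so the inequality still holds. Since $\sum_j(\kappa+j)^2\ge7\kappa^3/3$, we obtain $f_\kappa(z)\ge0.445\,\kappa^2$. Both conclusions now follow from Lemma 2 *(i)*. ∎

### C.2 Proof of Corollary 1

Let $\kappa_0$ be an integer such that Assumption 2 holds with $K=1$ for every integer $\kappa\ge\kappa_0$. Take $\kappa=\max\{\kappa_0,\lceil(350T)^p\rceil\}$. In each of the three cases, $T\le\kappa^{1/p}/350\le\kappa/(100\sqrt{\Gamma_{\mathsf S}})$. Theorem 2 and strong convexity give, for all $t\le T$,

$$\Delta(x_t)\ge\frac{\|x_0-x^\star\|^2}{2\kappa},\qquad\|\nabla f_\kappa(x_t)\|^2\ge\frac{2\Delta(x_t)}\kappa\ge\frac{\Delta(x_0)}\kappa .$$

For general $L$ and $R$, set $r=R/\|x_0-x^\star\|$ and use $f(x)=Lr^2f_\kappa(x/r)$, started at $rx_0$. A run on $f$ with learning rates $\gamma_t$ corresponds to a run on $f_\kappa$ with learning rates $L\gamma_t$, and this correspondence preserves the safeguards. Since $\kappa=O(T^p)$, the result follows. ∎

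## D PROOFS FOR SECTION 6

### D.1 Proof of Theorem 3

**The learning rates.** Write $\Gamma=\Gamma_{\mathsf S}$ and $m=\lfloor\sqrt\Gamma/8\rfloor$. By Equation (4), $m\ge\sqrt\Gamma/16$ and $2m^2\le\Gamma/32\le\kappa/100$. Factor

$$C_m(1-2\lambda)=\prod_{l=1}^m(1-h_l\lambda),\qquad1\le h_1\le\dots\le h_m .$$

Differentiating at $\lambda=0$ gives $\sum_lh_l=2m^2$. We repeat the cycle $h_1,1,h_2,1,\dots,h_m,1$, whose entries lie in $[1,\Gamma/32]$, and stop at the first even time $T$ with $q_T\le3/4$.

Each step multiplies $q_t$ by at least $0.99$, so $q_T\ge0.7$. Each cycle multiplies it by at most $e^{-2m^2/\kappa}$, so

$$T\le2m\Big(\frac{\kappa\ln(4/3)}{2m^2}+1\Big)\le\frac\kappa m\le\frac{16\kappa}{\sqrt\Gamma}.$$

**The coordinates $y_i$.** Fix $\lambda\in[0,1]$. The factors $|1-h_l\lambda|$ are at most $1$ while $h_l\lambda\le2$, and exceed $1$ afterwards. Their partial products therefore first decrease and then increase, ending at $|C_m(1-2\lambda)|\le1$. Unit steps contribute factors in $[0,1]$. Hence $|P_t(\lambda)|\le1$ for all $t$, and no $|y_i|$ ever exceeds its initial value.

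**The coordinates $u_j$.** Call such a coordinate *active* if it is neither free nor equal to $\kappa-1$. None is active at time $0$, and a coordinate equal to $\kappa-1$ never moves.

The coordinates that cease to be free in a step of size $\gamma$ start in $[\kappa,\kappa/(1-\gamma/\kappa))$. This interval has length at most $1.02\gamma$, and free coordinates are at least $0.7$ apart. So there are at most $3\gamma$ of them, and they land in $[\kappa-\gamma,\kappa)$.

A unit step sends every coordinate below $\kappa$ to $\kappa-1$. After it, at most three coordinates are active, and they lie in $[\kappa-1,\kappa)$. The following step, of size $\gamma\ge1$, sends these into $[\kappa-\gamma,\kappa-1]$.

By induction, after any step of size $\gamma$, at most $6\gamma$ coordinates are active, all in $[\kappa-\gamma,\kappa)$. They contribute at most $3\gamma^3$ to $f_\kappa$ and at most $6\gamma^3$ to $\|\nabla f_\kappa\|^2$.

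**The safeguard.** Every other coordinate contributes no more than it did at time $0$, both to the value and to the squared gradient norm. We use $\gamma\le\Gamma/32$ and Lemma 2.

- For $\mathsf V_K$ with $K\ge2$, we have $3\gamma^3\le0.01K\kappa^2\le(K-1)f_\kappa(x_0)$.
- For $\mathsf G_K$ with $K\ge2$, we have $6\gamma^3\le0.02K^2\kappa\le(K^2-1)\|\nabla f_\kappa(x_0)\|^2$.
- For $\mathsf D$, we have $\gamma^2\le9\kappa/64$. At least $\kappa/2$ coordinates remain free after the step. Each moves down by at least $\gamma$ in a region where $\varphi'\ge1$. So $f_\kappa$ changes by at most $-\frac12\kappa\gamma+3\gamma^3+\frac12\le-\frac5{64}\kappa\gamma+\frac12<0$.

**The final value.** The last step is a unit step and $q_T\le3/4$. Writing $(v)_+=\max(v,0)$ and comparing the sum with an integral, we get

$$f_\kappa(x_T)\le\sum_{j=1}^\kappa\frac{\big(\frac9{16}(\kappa+j)^2-\kappa^2\big)_+}{2\kappa}+\frac\kappa2+4\le\frac{\kappa^2}2\int_{4/3}^2\Big(\frac{9v^2}{16}-1\Big)dv+2\kappa=\frac{7\kappa^2}{36}+2\kappa .$$

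This is less than $\kappa^2/3\le f_\kappa(x_0)/2$. ∎

### D.2 Proof of Theorem 4

Let $a=\frac12+\eta$, so that $\eta\le\frac14$ and $a\le\frac34$. Let $Z$ have the law of $Z_t$. We first show that

$$\mathbb E\,|1-bZ|^\eta\le1-\eta^2b^a\qquad\text{for all }0<b\le\eta^4/16. \tag{7}$$

The variable $bZ$ has density $ab^av^{-a-1}$ on $[b,\infty)$. Hence $\mathbb E|1-bZ|^\eta-1=b^a(I_1+I_2)$, where

$$I_1=a\int_0^\infty\big(|1-v|^\eta-1\big)v^{-a-1}dv,\qquad I_2=a\int_0^b\big(1-(1-v)^\eta\big)v^{-a-1}dv .$$

Let $\mathrm B$ be the Beta function. Integration by parts shows that the part of $I_1$ over $[0,1]$ equals $1-\eta\mathrm B(1-a,\eta)$, and the part over $[1,\infty)$ equals $\eta\mathrm B(a-\eta,\eta)-1$. Using $v^{-\eta}-1\ge\eta\ln(1/v)$ and $(1-v)^{\eta-1}\ge1$, we obtain

$$I_1=-\eta\int_0^1(v^{-\eta}-1)\,v^{-1/2}(1-v)^{\eta-1}dv\le-\eta^2\int_0^1v^{-1/2}\ln\frac1v\,dv=-4\eta^2 .$$

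For $v\le\frac12$, we have $1-(1-v)^\eta\le2\eta v$. Therefore $I_2\le\frac{2a\eta}{1-a}b^{1-a}\le6\eta\,b^{1/4}\le3\eta^2$, which proves Equation (7).

Fix a coordinate, and let $e_t$ be the corresponding coordinate of $x_t-x^\star$. Separability gives $e_{t+1}=(1-\gamma_t\ell_t)e_t$, where the secant slope $\ell_t\in[\mu,L]$ depends only on $x_t$ (take $\ell_t=\mu$ if $e_t=0$). Conditionally on the past, we apply Equation (7) with $b=\eta^4\ell_t/(16L)$. Since $b\ge\eta^4/(16\kappa)$ and $\eta^\eta\ge e^{-1/e}$,

$$b^a\ge\frac{\eta^2}{4\sqrt\kappa}\cdot\eta^{4\eta}\,16^{-\eta}\,\kappa^{-\eta}\ge\frac{\eta^2}{4\sqrt\kappa}\cdot\frac{e^{-4/e}}{2e}\ge\frac{\eta^2}{100\sqrt\kappa}.$$

Thus $\mathbb E|e_T|^\eta\le\exp(-rT)\,|e_0|^\eta$ with $r=\eta^4/(100\sqrt\kappa)$. If $e_0=0$, the coordinate never moves. Otherwise, Markov's inequality gives

$$\mathbb P\Big(e_T^2>\frac\varepsilon\kappa e_0^2\Big)\le\exp(-rT)\Big(\frac\kappa\varepsilon\Big)^{\eta/2}\le\frac{2\exp(-rT)}\varepsilon\le\frac\delta d .$$

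By a union bound over the coordinates, $\|x_T-x^\star\|^2\le\frac\varepsilon\kappa\|x_0-x^\star\|^2$ with probability at least $1-\delta$. On this event,

$$\Delta(x_T)\le\frac L2\|x_T-x^\star\|^2\le\varepsilon\,\frac\mu2\|x_0-x^\star\|^2\le\varepsilon\Delta(x_0).\qquad∎$$
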